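# Faces determine moments in the indeterminate moment problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solutions of an indeterminate Hamburger or Stieltjes moment problem form a convex set whose topological type does not depend on the moments. We prove that its combinatorial type determines them. If two such sets have isomorphic face lattices, or merely isomorphic posets of finite-dimensional faces, then the two problems differ by an affine change of variable. Moreover, every affine bijection between solution sets, continuous or not, is induced by such a change of variable. The proof rests on a description of the finite-dimensional faces, whose facet normals lie on a rational normal curve. Conversely, every polytope with this property and without parallel facets is a face of every indeterminate solution set.

*Keywords:* indeterminate moment problem, face lattice, smallest face, N-extremal measure, rational normal curve, rigidity.

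## 1. Introduction

The probability measures on $\mathbb R$ or $[0,\infty)$ with a given sequence of moments form a weakly compact convex set $V$. If $V$ has more than one point, the problem is called indeterminate. The classical theory makes all these sets look alike. Their extreme points are dense [15, Appendix B], and they are homeomorphic to the Hilbert cube by Keller's theorem [10]. In the Hamburger case, they are all parametrized by the same set of Pick functions [1, 15].

Henrion, Kružík and Weis [9] characterize the extreme points of an affinely constrained convex set by the injectivity of the constraint map on smallest faces. They apply this to finitely many moment constraints and ask what it reveals about the countably many constraints of the Hamburger problem. There, injectivity amounts to Naimark's criterion that the polynomials be dense in $L^1(\mu)$, see [1, 3, 12].

In this paper, we study the kernel of the constraint map when it is nonzero and finite-dimensional. This describes the finite-dimensional faces of $V$. Our main result is that the inclusions among these faces determine all the moments, up to a substitution $x\mapsto ax+b$. No topology, linear structure or information on supports needs to be supplied.

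We are not aware of earlier work on this isomorphism problem. The faces studied in [4, 7] are faces of truncated moment cones, and the rigidity in [8] concerns changes of finitely many moments.

Section 2 identifies the direction space of a $k$-dimensional face with the polynomials of degree less than $k$. Every facet thereby receives a label in the projective line.

Section 3 shows that two N-extremal solutions span an edge of $V$. Starting from this edge, we construct faces with prescribed facets.

Section 4 proves the main result. Certain three-dimensional faces detect when six labels are in involution. An isomorphism of face posets must therefore act on the labels by a Möbius map, and this map turns out to be the change of variable. Section 5 lists remaining questions.

### Contribution

- proving that the finite-dimensional faces determine an indeterminate Hamburger or Stieltjes problem up to an affine change of variable (Theorem 4.1 (1))
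- finding all affine bijections between solution sets (Theorem 4.1 (2))
- describing the finite-dimensional faces and their facets (Theorem 2.3 and Corollary 2.4)
- classifying the polytopes without parallel facets that occur as faces (Corollary 3.4)

## 2. Finite-dimensional faces

We compute the smallest faces of a solution set and describe those of finite dimension.

Let $X$ be $\mathbb R$ or $[0,\infty)$. Let $V=V_s(X)$ be the set of Borel probability measures on $X$ with moment sequence $s$. Throughout, $V$ has more than one point.

A *face* of $V$ is a convex subset that contains every segment of $V$ whose interior it meets. The empty set is a face. The smallest face containing $\mu$ is denoted by $F(\mu)$. A *facet* of a finite-dimensional face is a face of it of codimension one. The direction space of the affine hull of a face $F$ is denoted by $N_F$, and the relative interior by $\operatorname{ri}F$.

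Let $H_x$ be the set of measures without an atom at $x$. Note that $V\cap H_x$ is a face. Let $\Pi_k$ be the space of real polynomials of degree less than $k$. For $p\in\Pi_k$, we define $p(\infty)$ as the coefficient of $x^{k-1}$.

We write $\sigma\preceq\mu$ if $|\sigma|\le c\mu$ for a constant $c$. A signed or complex measure on $\mathbb R$ is *annihilating* if every polynomial is integrable and has integral zero. A nonzero annihilating measure has unbounded support, by Weierstrass' theorem. For $\mu\in V$ let
$$N(\mu):=\{\sigma:\ \sigma\text{ is real and annihilating},\ \sigma\preceq\mu\}.$$

**Lemma 2.1.** *We have $F(\mu)=\{\nu\in V:\nu\preceq\mu\}=V\cap(\mu+N(\mu))$ and $N_{F(\mu)}=N(\mu)$.*

*Proof.* By Alfsen's formula [2, p. 121], see also [9, Section 2], a point $\nu\in V$ lies in $F(\mu)$ if and only if $\mu+\epsilon(\mu-\nu)\in V$ for some $\epsilon>0$. This means $\nu\preceq\mu$. Also, $\mu\pm\epsilon\sigma\in V$ for $\sigma\in N(\mu)$ and small $\epsilon$. ∎

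Every finite-dimensional section of $V$ is compact. A nonempty finite-dimensional face $F$ equals $F(\mu)$ exactly when $\mu\in\operatorname{ri}F$.

We use the Cauchy transform $\hat\sigma(z):=\int d\sigma(x)/(z-x)$. Its residue at an isolated point of the support is the mass of that point. If $\sigma$ is annihilating and $p$ is a polynomial, then
$$\widehat{p\sigma}=p\,\hat\sigma, \tag{2.1}$$
because $(p(z)-p(x))/(z-x)$ is a polynomial in $x$. Let $w\notin\operatorname{supp}\sigma$ be real or a zero of $\hat\sigma$. A partial fraction decomposition shows that
$$R_w\sigma:=\frac{\sigma}{x-w}+\hat\sigma(w)\delta_w \quad\text{is annihilating, and}\quad \widehat{R_w\sigma}(z)=\frac{\hat\sigma(z)}{z-w}. \tag{2.2}$$

A holomorphic function is of *bounded type* if it is a quotient of bounded holomorphic functions. For a finite positive measure $\rho$, the function $1/(\hat\rho-i)$ is bounded in the upper half-plane. Hence the Cauchy transform of a real measure is of bounded type in both half-planes. We quote the following from [13, Lecture 16].

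**Theorem (Krein).** *An entire function $f$ of bounded type in both half-planes is of exponential type and satisfies $\int_{\mathbb R}\log^+|f(x)|\,(1+x^2)^{-1}dx<\infty$.*

The next estimate is standard in weighted approximation, compare [11, Chapter VI].

**Lemma 2.2.** *Let $\sigma\ne0$ be real and annihilating, and let $C\subset\mathbb C$ be compact. There is a constant $c$ such that $\max_C|p|\le c\int|p|\,d|\sigma|$ for all polynomials $p$.*

*Proof.* Let $u(z):=-\log(|\operatorname{Im}z|\,|\hat\sigma(z)|)$. If $b\not\equiv0$ is bounded and holomorphic in a half-plane, then $\log|b|$ is integrable with respect to area on bounded subsets of that half-plane. Thus $u$ is locally integrable on $\mathbb C$. By (2.1), we have $\log|p|\le u+\log\int|p|\,d|\sigma|$ off the real line. Now average the subharmonic function $\log|p|$ over unit discs centered in $C$. ∎

**Theorem 2.3 (Finite-dimensional faces).** *Let $F$ be a face of $V$ of dimension $1\le k<\infty$.*

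1. *All measures in $\operatorname{ri}F$ have the same support $\Lambda_F$, which is an unbounded closed discrete set.*
2. *There are a real annihilating measure $\sigma_F$ and an entire function $E_F$ such that*
$$N_F=\Pi_k\,\sigma_F,\qquad \hat\sigma_F=1/E_F .$$
*The zeros of $E_F$ are simple and form the set $\Lambda_F$.*
3. *If $F'$ is another such face, possibly of a different solution set, and $\Lambda_{F'}=\Lambda_F$, then $\sigma_{F'}$ is a multiple of $\sigma_F$.*

*Proof.* (1) Let $\mu\in\operatorname{ri}F$. By Lemma 2.1, its support does not depend on the choice of $\mu$. It is unbounded because $N(\mu)\neq\{0\}$. Since $\dim N(\mu)=k$, the closure $\mathcal P$ of the polynomials has codimension $k$ in $L^1(\mu)$.

Let $J$ be a compact interval. By Lemma 2.2 and Montel's theorem, the restriction map $L^1(\mu)\to L^1(\mu|_J)$ is compact on $\mathcal P$, hence on $L^1(\mu)$. It is also surjective, so $L^1(\mu|_J)$ has finite dimension. Thus $\mu|_J$ is finitely atomic.

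(2) Let $N$ be the complexification of $N(\mu)$. It contains a measure $\sigma^*\neq0$ whose Cauchy transform vanishes at $i$ to order at least $k-1$. By (2.2), the measures $\sigma^*/(x-i)^j$, $0\le j<k$, lie in $N$. They are linearly independent, as their support is infinite. So $N$ consists of the measures $p\sigma$ with $p$ a complex polynomial of degree less than $k$, where $\sigma:=\sigma^*/(x-i)^{k-1}$.

Both $\bar\sigma$ and $x^{k-1}\bar\sigma$ lie in $N$. Hence $\bar\sigma$ is a constant multiple of $\sigma$, and we can rescale $\sigma$ to a real measure $\sigma_F$.

Suppose that $w\notin\operatorname{supp}\sigma_F$ is a zero of $\hat\sigma_F$ or an atom of $\mu$. Then $R_w\sigma_F\in N$, so $R_w\sigma_F=p\sigma_F$ for a polynomial $p$. This gives $(x-w)p(x)=1$ on an infinite set, which is impossible. Hence $\hat\sigma_F$ has simple poles exactly at $\Lambda_F$ and has no zeros.

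(3) The entire function $E_F/E_{F'}=\hat\sigma_{F'}/\hat\sigma_F$ has no zeros and is of bounded type in both half-planes. By Krein's theorem it equals $ce^{az}$. It is real on $\mathbb R$, so $a$ is real. Convergence of the logarithmic integral forces $a=0$. ∎

**Corollary 2.4 (Labels).** *Let $G$ be a facet of a face $F$ of dimension $2\le k<\infty$. There is a unique $a\in\mathbb R\cup\{\infty\}$, called the* label *of $G$ in $F$, such that*
$$N_G=\{p\sigma_F:\ p\in\Pi_k,\ p(a)=0\}.$$
*A real number $a$ is the label of $G$ if and only if $G=F\cap H_a$.*

*Proof.* The inclusion $\Pi_{k-1}\sigma_G\subset\Pi_k\sigma_F$ shows that $\sigma_G=q\sigma_F$ with $\deg q\le1$. Let $a$ be the zero of $q$, or $a=\infty$ if $q$ is constant. By (2.1), we have $E_G=E_F/q$.

If $a=\infty$, then $\Lambda_G=\Lambda_F$. If $a$ is real, then $a\in\Lambda_F$ and $\Lambda_G=\Lambda_F\setminus\{a\}$. In this case the proper face $F\cap H_a$ includes $G$ and so equals it. Conversely, $G=F\cap H_x$ implies $x\in\Lambda_F\setminus\Lambda_G$, hence $x=a$. ∎

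**Lemma 2.5 (Enlarging a face).** *Let $F\subset F'$ be finite-dimensional faces of $V$, with $\dim F\ge2$.*

1. *If $G'$ is a facet of $F'$ and $G:=G'\cap F$ is a facet of $F$, then their labels agree.*
2. *If $F\cap H_a$ is a facet of $F$, then $F'\cap H_a$ is a facet of $F'$. It contains a measure $\nu$ such that $\rho|_{\mathbb R\setminus\{a\}}\preceq\nu$ for all $\rho\in F'$.*

*Proof.* (1) Let $k\le k'$ be the two dimensions, and let $a$ be the label of $G'$. We have $\sigma_F=q\sigma_{F'}$ with $\deg q\le k'-k$. Consider the functional $p\mapsto(qp)(a)$ on $\Pi_k$, where $qp$ is regarded as an element of $\Pi_{k'}$. It is a multiple of $p\mapsto p(a)$, also when $a=\infty$. It is nonzero because $F$ meets $G'$ without being included in it. It vanishes whenever $p\sigma_F\in N_G$. So $a$ is the label of $G$.

(2) Let $\rho\in\operatorname{ri}F'$ and $\xi\in\operatorname{ri}(F\cap H_a)$. By Corollary 2.4, we have $(x-a)\sigma_F\preceq\xi$. Since $a$ is isolated in $\Lambda_F$, it follows that $\sigma_F|_{\mathbb R\setminus\{a\}}\preceq\xi$. Put
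$$\nu:=\frac{\rho-c\sigma_F+M\xi}{1+M},\qquad c:=\frac{\rho(\{a\})}{\sigma_F(\{a\})}.$$
This measure has no atom at $a$. For large $M$, it is at least $\rho/(1+M)$ off $a$. So $\nu\in F'\cap H_a$, and $N(\nu)=\{\sigma\in N_{F'}:\sigma(\{a\})=0\}$ has codimension one in $N_{F'}$. The face $F'\cap H_a$ is proper, hence it is a facet. Finally, every measure in $F'$ is $\preceq\rho$. ∎

Dimension is not an invariant of face lattices in general, as a disc and a ball show. For solution sets it is.

**Lemma 2.6 (Dimension).** *A nonempty face $F$ of $V$ has finite dimension $k$ if and only if it has at most countably many faces and its longest chain of nonempty faces has $k+1$ members.*

*Proof.* We first show, by induction on $k$, that a $k$-dimensional face $F$ has at most countably many faces. Let $k\ge1$ and fix $\mu\in F$. For $\nu=\mu+p\sigma_F\in F$, put $c(\nu):=p(\infty)$.

Suppose that $\nu$ has an atom at every point of $\Lambda_F$, and that $c(\nu)$ is not an endpoint of the interval $c(F)$. Choose $\rho\in\operatorname{ri}F$ with $c(\rho)=c(\nu)$. Then $\nu-\rho\in\Pi_{k-1}\sigma_F$, while $x^{k-1}\sigma_F\preceq\rho$. Hence $\nu(\{\lambda\})/\rho(\{\lambda\})\to1$ as $|\lambda|\to\infty$ in $\Lambda_F$. This shows $\rho\preceq\nu$, so $\nu\in\operatorname{ri}F$.

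Consequently, every proper face of $F$ lies in one of countably many proper faces: the faces $F\cap H_\lambda$ with $\lambda\in\Lambda_F$, and the two faces on which $c$ is extremal. This completes the induction.

Now let $F$ be any face with at most countably many faces, and let $K$ be an $n$-dimensional section of $F$, $n<\infty$. By Alfsen's formula, every nonempty face of $K$ has the form $K\cap F(\nu)$ with $\nu\in K$. So $K$ has at most countably many faces. If $n\ge1$, the proper ones cover the relative boundary of $K$, so one of them has dimension $n-1$. Iterating gives a chain of $n+1$ nonempty faces of $K$. These generate a chain of $n+1$ distinct faces of $F$. On the other hand, dimensions increase strictly along any chain of finite-dimensional faces. Both implications follow. ∎

**Remark 2.7 (Background).** Dividing an annihilating measure by $x-w$ is de Branges' device [6]. He obtained reciprocals of entire functions from extreme points of a ball of annihilating measures; see also Borichev and Sodin [5] and Mitkovski and Poltoratski [14]. Theorem 2.3 adapts this idea to faces of $V$. It is an $L^1$ counterpart of the classical description of the solutions for which the polynomials have finite codimension in $L^2$, see [15, Section 6].

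## 3. Faces with prescribed facets

We find an edge of $V$ and parametrize the faces around it by rational functions. We then show that the facet labels permitted by Corollary 2.4 can be prescribed freely in $X$.

We use the following classical facts, see [1, Chapters 2 and 3] and [15, Theorems 4 and 5]. A solution $\mu$ is *N-extremal* if the polynomials are dense in $L^2(\mu)$. For either choice of $X$, the set $V$ contains infinitely many N-extremal solutions. They are purely atomic, and no two of them have a common atom.

Fix two of them, $\mu_0$ and $\mu_1$, with sets of atoms $\Lambda_0$ and $\Lambda_1$. Put
$$\Lambda:=\Lambda_0\cup\Lambda_1,\qquad \tau:=\mu_1-\mu_0,$$
so that $|\tau|=\mu_0+\mu_1$.

**Proposition 3.1.** *The segment $F_0:=[\mu_0,\mu_1]$ is a face of $V$.*

*Proof.* Let $\mathcal A$ be the space of bounded real functions $f$ on $\Lambda$ for which $f\tau$ is annihilating. By Lemma 2.1, applied to the midpoint of $F_0$, it suffices to show that $\mathcal A$ consists of constants.

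Let $f,g\in\mathcal A$ and let $q$ be a polynomial. The orthonormal polynomials of $s$ form an orthonormal basis of both $L^2(\mu_0)$ and $L^2(\mu_1)$. The function $qf$ has the same coefficients in the two spaces, and so does $g$. Parseval's identity gives $\int qfg\,d\mu_0=\int qfg\,d\mu_1$. So $\mathcal A$ is an algebra.

This algebra contains the constants and is closed under bounded pointwise limits. Hence it contains the indicator function of every level set of each of its elements. Suppose that $1_S\in\mathcal A$ for a nonempty proper subset $S$ of $\Lambda$. Since $\tau(\Lambda\setminus S)=0$, there is a point $\lambda\in\Lambda_0\setminus S$. Choose polynomials $p_n\to1_{\{\lambda\}}$ in $L^2(\mu_0)$. Then $p_n(\lambda)\to1$, whereas
$$\int_Sp_n^2\,d\mu_1=\int_Sp_n^2\,d\mu_0\to0 .$$
This contradicts Lemma 2.2 for $\sigma=1_S\tau$. ∎

By Theorem 2.3, the function $E:=1/\hat\tau$ is entire, with simple zeros at $\Lambda$. The masses $\tau(\{\lambda\})=1/E'(\lambda)$ alternate in sign, so $\Lambda_0$ and $\Lambda_1$ interlace.

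Let $\mathcal R$ be the space of real rational functions that are bounded at infinity and have only simple poles, all in $X\setminus\Lambda$. For $r=a+\sum_yc_y/(z-y)\in\mathcal R$, put
$$\tau_r:=a\tau+\sum_yc_yR_y\tau,\qquad \mu_r:=\mu_0+\tau_r .$$
By (2.2), the signed measure $\mu_r$ has moments $s$ and Cauchy transform $\hat\mu_0+r/E$. It is purely atomic, with masses
$$
\mu_r(\{x\})=\begin{cases}(1-r(x))\,\mu_0(\{x\}),&x\in\Lambda_0,\\ r(x)\,\mu_1(\{x\}),&x\in\Lambda_1,\\ (\operatorname{Res}_xr)/E(x),&x\notin\Lambda.\end{cases} \tag{3.1}
$$
For a finite set $Y\subset X\setminus\Lambda$, consider the face
$$W_Y:=\Big\{\mu\in V:\ \mu\preceq|\tau|+\sum_{y\in Y}\delta_y\Big\}.$$
Let $W$ be the union of these faces. Any two finite-dimensional faces included in $W$ lie in a common $W_Y$.

**Lemma 3.2.**

1. *The real annihilating measures $\sigma\preceq|\tau|+\sum_{y\in Y}\delta_y$ are the measures $\tau_r$ for which $r\in\mathcal R$ has all its poles in $Y$. In particular, $\dim W_Y=|Y|+1$.*
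2. *The two-dimensional faces of $V$ that include $F_0$ are the faces $W_{\{y\}}$, $y\in X\setminus\Lambda$. We have $F_0=W_{\{y\}}\cap H_y$.*

*Proof.* (1) Since $\hat\tau(y)\neq0$, we can remove the atoms of $\sigma$ in $Y$ by subtracting multiples of the measures $R_y\tau$. The remainder is a multiple of $\tau$ by Proposition 3.1. For the dimension, apply Lemma 2.1 to $\frac12|\tau|+\epsilon\sum_{y\in Y}E(y)R_y\tau$ with small $\epsilon>0$.

(2) Let $F_0$ be a facet of a two-dimensional face $F$. If its label $y$ is real, then $y\in X\setminus\Lambda$, and $\hat\sigma_F$ is a multiple of $\hat\tau/(z-y)$. Thus $N_F$ is spanned by $\tau$ and $R_y\tau$, so $F=W_{\{y\}}$.

If the label were $\infty$, then $F$ would contain $\mu_0+r\tau$ for a polynomial $r$ of degree one. This requires $r\le1$ on $\Lambda_0$ and $r\ge0$ on $\Lambda_1$. That is impossible for unbounded interlacing sets. ∎

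**Proposition 3.3 (Prescribing facets).** *Let $k\ge1$, let $Y\subset X$ be finite and nonempty, and let*
$$\ell_y(p):=1+\kappa_yp(y),\qquad p\in\Pi_k,\ y\in Y,$$
*with real numbers $\kappa_y\ne0$. Let $\mathcal B\subset\Pi_k$ be an open ball about $0$. There are a face $F\subset W$, an affine bijection $p\mapsto\nu_p$ from $\Pi_k$ onto the affine hull of $F$, and constants $c_y>0$ with the following properties.*

1. *We have $\nu_p(\{y\})=c_y\ell_y(p)$ for all $p\in\Pi_k$ and $y\in Y$.*
2. *For $p\in\mathcal B$, we have $\nu_p\in F$ if and only if $\ell_y(p)\ge0$ for all $y\in Y$.*

*Proof.* We merge $2n$ atoms of $\Lambda$ into $n$ new ones, and then insert $n+k-1$ small atoms, among them the points of $Y$.

*Step 1: merging atoms.* Choose $n\ge2|Y|$ and a compact interval $I\subset X$ that includes $Y\cap\Lambda$ and contains exactly $2n$ points of $\Lambda$. Let $A$ and $B$ be the monic polynomials of degree $n$ with zero sets $\Lambda_1\cap I$ and $\Lambda_0\cap I$. For $0<\theta<1$, put
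$$\tilde E:=\frac E{AB},\qquad D_0:=\theta A+(1-\theta)B,\qquad r_0:=\frac{\theta A}{D_0}=\Big(1+\frac{1-\theta}\theta\,\frac BA\Big)^{-1}.$$
Group the points of $\Lambda\cap I$ into $n$ consecutive pairs. Between the two points of a pair, $B/A$ is negative, with limit $-\infty$ at one end and $0$ at the other. So $D_0$ has one zero in each of these $n$ gaps, and its zeros are simple. We fix $\theta$ so that none of them lies in $Y$, which excludes only finitely many values.

If the left endpoint of such a gap is in $\Lambda_1$, then $E>0$ in the gap and $1/r_0$ changes sign from negative to positive. Otherwise both signs are reversed. By (3.1), the measure $\mu_{r_0}$ has positive mass at each zero of $D_0$.

Outside $I$ we have $B/A>0$, and $r_0$ tends to $\theta$ at infinity. So there is $\delta>0$ such that $2\delta\le r_0\le1-2\delta$ on $\Lambda\setminus I$.

*Step 2: adjusting signs.* We enlarge $Y$ to a set $Z\subset X$ of $n+k-1$ points. The new points avoid $\Lambda$ and the zeros of $D_0$. We choose them, and the sign in $\omega(z):=\pm\prod_{y\in Z}(z-y)$, so that
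$$\kappa_y\,\omega'(y)\,\tilde E(y)\,D_0(y)>0\qquad\text{for all }y\in Y. \tag{3.2}$$
To do so, insert at most one point between any two consecutive points of $Y$, so that all these products have the same sign. Put the remaining points to the right of $Y$, and then choose the sign of $\omega$.

*Step 3: inserting atoms.* For $\eta>0$ let
$$g(z):=\sum_{y\in Z}\frac{\gamma_y}{z-y},\qquad \gamma_y:=\begin{cases}\eta/(\kappa_y\omega'(y)),&y\in Y,\\ \sqrt\eta\,\tilde E(y)D_0(y),&y\in Z\setminus Y.\end{cases}$$
Let $U$ be $\theta$ minus the polynomial part of $Bg$. Let $D$ be the monic polynomial of degree $n$ that agrees with $AU$ at the zeros of $B$.

As $\eta\to0$, we have $U\to\theta$ and $D\to D_0$. So for small $\eta$, the zeros of $D$ are simple and lie in $I\setminus(\Lambda\cup Z)$. For $p\in\Pi_k$ define $\nu_p:=\mu_r$, where
$$r:=\frac AD\Big(U+Bg+\eta\,\frac{Bp}\omega\Big).$$
The function $r$ is bounded at infinity since $\deg(Bp)\le\deg\omega$. The factor $AB$ cancels the poles in $Z\cap\Lambda$. Thus $r\in\mathcal R$. Furthermore,
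$$\hat\nu_p=\Big[\hat\mu_0+\frac{AU}{DE}\Big]+\frac{g+\eta p/\omega}{\tilde ED}.$$
The bracket is holomorphic at the points of $Z\setminus\Lambda$ and at the zeros of $A$. It is also holomorphic at the zeros of $B$, as it equals $\hat\mu_1+(AU-D)/(DE)$. Hence $\nu_p$ is concentrated on
$$S:=(\Lambda\setminus I)\cup Z\cup\{D=0\},$$
and
$$\nu_p(\{y\})=\frac{\gamma_y+\eta p(y)/\omega'(y)}{\tilde E(y)D(y)}\qquad\text{for }y\in Z .$$
By (3.2), this proves (1) for small $\eta$.

The following limits hold as $\eta\to0$, uniformly for $p\in\mathcal B$.

- For $y\in Z\setminus Y$, we have $\nu_p(\{y\})/\sqrt\eta\to1$.
- The masses of $\nu_p$ at the zeros of $D$ tend to the positive masses of $\mu_{r_0}$ at the zeros of $D_0$.
- The function $r$ tends to $r_0$ uniformly on $\Lambda\setminus I$.

Fix $\eta$ small enough. Then $\delta\le r\le1-\delta$ on $\Lambda\setminus I$, and $\nu_p$ has positive mass at every point of $S\setminus Y$, for all $p\in\mathcal B$. For these $p$, the measure $\nu_p$ therefore lies in $V$ if and only if $\ell_y(p)\ge0$ for all $y\in Y$.

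*Step 4: the face.* Let $F:=F(\nu_0)\subset W$. The measure $\nu_0$ has an atom at every point of $S$ and is at least $\delta|\tau|$ on $\Lambda\setminus I$. By Lemma 3.2 (1), the space $N(\nu_0)$ consists of the measures $\tau_u$, $u\in\mathcal R$, that are concentrated on $S$.

The last condition says that $uD\omega/(AB)$ has no poles, so that it is a polynomial. Its degree is at most $n+(n+k-1)-2n=k-1$. Hence $N(\nu_0)=\{\nu_p-\nu_0:p\in\Pi_k\}$, and $\nu_p\ne\nu_0$ for $p\ne0$. Lemma 2.1 completes the proof. ∎

We say that the facet normals of a $k$-dimensional polytope *lie on a rational normal curve* if its direction space can be identified with $\Pi_k$ so that every facet is parallel to a hyperplane $\{p:p(a)=0\}$, $a\in\mathbb R\cup\{\infty\}$.

**Corollary 3.4 (Polytopes).** *Let $K$ be a polytope of dimension $k\ge2$.*

1. *If $K$ is a face of $V$, then its facet normals lie on a rational normal curve and it has at most one pair of parallel facets.*
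2. *If the facet normals of $K$ lie on a rational normal curve and $K$ has no parallel facets, then $K$ is affinely isomorphic to a face of $V$.*

*Proof.* (1) This follows from Corollary 2.4. Parallel facets have the same label, and a real label determines its facet.

(2) Place $K$ in $\Pi_k$ with $0$ in its interior. The linear substitutions
$$p\mapsto(cx+d)^{k-1}\,p\Big(\frac{ax+b}{cx+d}\Big),\qquad ad\ne bc,$$
allow us to move the finitely many distinct points that describe the facets into $X$. Then $K=\{p:\ell_y(p)\ge0\text{ for all }y\in Y\}$ for suitable $Y$ and $\kappa_y$. Apply Proposition 3.3 with $\mathcal B\supset K$. ∎

**Example 3.5.** Every polygon without parallel sides is affinely isomorphic to a face of every indeterminate solution set. A parallelogram is never a face. Neither is a disc, by Lemma 2.6.

## 4. Rigidity of solution sets

The polytopes of Corollary 3.4 (2) occur for all indeterminate moment sequences. We now show that the way in which the faces fit together distinguishes the sequences. The push-forward of a measure $\mu$ under a map $h$ is denoted by $h_*\mu$.

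**Theorem 4.1 (Rigidity).** *Let $V=V_s(X)$ and $V'=V_{s'}(X')$ each have more than one point, where $X,X'\in\{\mathbb R,[0,\infty)\}$.*

1. *Suppose that $V$ and $V'$ have isomorphic face lattices, or isomorphic posets of finite-dimensional faces. Then there is a map $h(x)=ax+b$, $a\ne0$, such that $h(X)=X'$ and $V'=h_*V$. In particular,*
$$s'_n=\sum_{j=0}^n\binom nj a^jb^{n-j}s_j\qquad\text{for all }n\ge0 .$$
2. *Every affine bijection $T\colon V\to V'$ is of the form $T\mu=h_*\mu$ for such a map $h$. No continuity of $T$ is assumed.*

### 4.1. Six points in involution

Three disjoint pairs $\{x_i,y_i\}$ of distinct points of $\mathbb R\cup\{\infty\}$ are *in involution* if the three polynomials $(x-x_i)(x-y_i)$ are linearly dependent. A factor $x-\infty$ is read as $1$. This classical relation is invariant under Möbius maps. It is visible in the faces of $V$.

**Lemma 4.2.** *Let $\{x_i,y_i\}\subset X$, $i=1,2,3$, be in involution. There is a three-dimensional face $F\subset W$ such that $F\cap H_y$ is a facet for each of the six points $y$. Moreover, $F$ has distinct extreme points $v_1,v_2,v_3$ with $v_j\in H_{x_i}\cap H_{y_i}$ for all $i\ne j$.*

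*Proof.* There are nonzero multiples $q_i$ of $(x-x_i)(x-y_i)$ with $q_1+q_2+q_3=0$. Taking indices modulo $3$, put
$$p_i:=q_{i+1}-q_{i+2},\qquad \ell_y(p):=1+\frac{p(y)}{q_{i+1}(y)}\quad\text{for }y\in\{x_i,y_i\}.$$
For $y\in\{x_i,y_i\}$ we have $q_i(y)=0$ and $q_{i+2}(y)=-q_{i+1}(y)$. Therefore $\ell_y(p_i)=3$ and $\ell_y(p_j)=0$ for $j\ne i$.

Apply Proposition 3.3 with $k=3$ and a ball containing $p_1,p_2,p_3$, and let $v_j:=\nu_{p_j}$. Evaluations at three distinct points are linearly independent on $\Pi_3$, so each $v_j$ is an extreme point. At the midpoint of $p_{i+1}$ and $p_{i+2}$, the two independent constraints $\ell_{x_i}$ and $\ell_{y_i}$ vanish and the other four are positive. So each of the six constraints defines a facet. ∎

The next lemma is a half-line version of von Staudt's theorem on maps of the real projective line, compare [16]. We include a proof because we have no regularity of $h$ in advance.

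**Lemma 4.3.** *Let $h\colon X\to\mathbb R\cup\{\infty\}$ be injective and take any three pairs in involution to three pairs in involution. Then $h$ is the restriction of a Möbius map.*

*Proof.* It suffices to treat a closed half-line. After composing with Möbius maps on both sides, we may assume that $h$ is defined on $(0,\infty]$ and that $h(\infty)=\infty$.

The disjoint pairs $\{a,b\}$, $\{c,d\}$, $\{e,\infty\}$ are in involution if and only if
$$(a-e)(b-e)=(c-e)(d-e).$$
Fix $e>0$ and put $\varphi(u):=h(e+u)-h(e)\ne0$ for $u>0$. It follows that
$$\varphi(tu)\varphi(v)=\varphi(u)\varphi(tv)$$
whenever $u,v,tu,tv$ are distinct positive numbers. Comparing two values of $u$ with a generic $v$, we see that $\chi(t):=\varphi(tu)/\varphi(u)$ does not depend on $u$.

The function $\chi$ is multiplicative on $(0,\infty)$, hence positive. So $\varphi$ has constant sign. The same conclusion for $e+1$ in place of $e$ shows that
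$$h(e+t)-h(e+1)=\varphi(1)(\chi(t)-1)$$
has constant sign for $t>1$. Thus $\chi$ is strictly monotone, and so it is a power function. We obtain
$$h(e+u)=h(e)+c_eu^{\alpha_e}\qquad\text{for all }e,u>0,$$
with $c_e\ne0$ and $\alpha_e\ne0$. In particular, $h$ has a finite nonzero derivative everywhere on $(0,\infty)$. Its derivative at $e$ forces $\alpha_e=1$. So $h$ is affine. ∎

### 4.2. Isomorphisms of face posets

*Proof of Theorem 4.1 (1).* By Lemma 2.6, an isomorphism of face lattices restricts to an isomorphism of the posets of finite-dimensional faces. Let $\Phi$ be any isomorphism of these posets. It preserves intersections, and it preserves dimensions by Lemma 2.6. We use the notation of Section 3 for $V$.

*Step 1: the map on labels.* For $x\in X$, call a face $F\subset W$ *$x$-admissible* if $2\le\dim F<\infty$ and $F\cap H_x$ is a facet of $F$.

Given $x\ne y$ in $X$, apply Proposition 3.3 with $k=2$, $Y=\{x,y\}$, $\kappa_x=\kappa_y=1$ and a ball containing the constant polynomial $-1$. We obtain a face $F$ in which $F\cap H_x$ and $F\cap H_y$ are distinct facets that meet. In particular, $x$-admissible faces exist. Define
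$$h(x):=\text{the label of }\Phi(F\cap H_x)\text{ in }\Phi(F),\qquad F\text{ $x$-admissible}.$$
Two $x$-admissible faces lie in a common $W_Y$, which is $x$-admissible by Lemma 2.5 (2). Lemma 2.5 (1), applied in $V'$, shows that $h(x)$ does not depend on $F$.

Distinct facets that meet are not parallel, so they have distinct labels. Applying this to the image of the face just constructed shows that $h$ is injective.

Every finite-dimensional face $G\subset W$ lies in an $x$-admissible face. Hence Corollary 2.4 gives
$$G\subset H_x\iff\Phi(G)\subset H_{h(x)},\qquad\text{provided }h(x)\ne\infty. \tag{4.1}$$

*Step 2: $h$ is a Möbius map.* Let $\{x_i,y_i\}\subset X$ be three pairs in involution, and take $F$ and $v_1,v_2,v_3$ from Lemma 4.2. Put $F':=\Phi(F)$ and $\{v_j'\}:=\Phi(\{v_j\})$.

The distinct points $v'_{i+1}$ and $v'_{i+2}$ lie on two common facets of $F'$, with labels $h(x_i)$ and $h(y_i)$. So
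$$v'_{i+1}-v'_{i+2}=q'_i\,\sigma_{F'},$$
where $q_i'\in\Pi_3$ is nonzero and vanishes at $h(x_i)$ and $h(y_i)$. The three differences sum to zero, so $q_1'+q_2'+q_3'=0$. Thus the image pairs are in involution. By Lemma 4.3, $h$ extends to a Möbius map.

*Step 3: $h$ is affine and $h(X)=X'$.* Let $F_0':=\Phi(F_0)$ and $\{\mu_i'\}:=\Phi(\{\mu_i\})$. Put $\tau':=\mu_1'-\mu_0'$ and $\Lambda':=\Lambda_{F_0'}$.

By (4.1), we have $h(\Lambda)\subset\Lambda'\cup\{\infty\}$. The set $\Lambda$ is unbounded, so $h(\Lambda)$ accumulates at $h(\infty)$. As $\Lambda'$ has no finite accumulation point, $h(\infty)=\infty$. So $h$ is affine. Real labels are atoms of solutions, hence $h(X)\subset X'$.

Let $y'\in X'\setminus\Lambda'$. By Theorem 2.3, we have $\hat\tau'(y')\ne0$. For a small $\epsilon$ of the same sign as $\hat\tau'(y')$, the measure
$$\tfrac12(\mu_0'+\mu_1')+\epsilon R_{y'}\tau'$$
lies in $V'$. Its smallest face includes $F_0'$, and its direction space is spanned by $\tau'$ and $R_{y'}\tau'$, as in Lemma 3.2 (1). So $F_0'$ is a facet of this two-dimensional face, with label $y'$.

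By Lemma 3.2 (2), this face is $\Phi(W_{\{y\}})$ for some $y\in X\setminus\Lambda$, and then $h(y)=y'$. The set $h(X)$ is closed and $X'\setminus\Lambda'$ is dense in $X'$. Therefore $h(X)=X'$.

*Step 4: the moments.* Replacing $V'$ with its push-forward under $h^{-1}$, we may assume that $X'=X$ and that (4.1) holds with $h$ the identity.

Then $\mu_i'$ has the same atoms as $\mu_i$, for $i=0,1$. Both measures $\mu_i'$ are purely atomic by Theorem 2.3 (1). So $\mu_i'$ is concentrated on $\Lambda_i$, and $\Lambda'=\Lambda$. Theorem 2.3 (3) now gives
$$\mu_1'-\mu_0'=c\,(\mu_1-\mu_0)$$
for a constant $c$. Restricting to $\Lambda_i$ yields $\mu_i'=c\mu_i$, and comparing total masses yields $c=1$. Thus $V$ and $V'$ have a common element, so $s'=s$. ∎

### 4.3. Affine bijections

*Proof of Theorem 4.1 (2).* Apply the preceding proof to $\Phi(F):=T(F)$ and normalize as in Step 4. Then $T$ maps $V$ to itself and fixes $\mu_0$ and $\mu_1$. By (4.1) for $G=F(\mu)$, every $\mu\in W$ has the same atoms as $T\mu$. We must show that $T$ is the identity.

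Extend $T$ linearly to the linear span of $V$. Every positive measure in this span is a nonnegative multiple of an element of $V$. So $T$ preserves the order of measures on the span.

*Step 1: masses on $\Lambda$.* Let $\lambda\in\Lambda_i$, and let $F\supset F_0$ be $\lambda$-admissible. The affine functions $\mu\mapsto\mu(\{\lambda\})$ and $\mu\mapsto(T\mu)(\{\lambda\})$ vanish on the facet $F\cap H_\lambda$. They also agree at the point $\mu_i$, which lies outside this facet. So they agree on $F$. As $F$ can be arbitrarily large, they agree on the span of $W$.

Now let $\mu\in V$. By Lemma 2.5 (2), there is $\nu\in W\cap H_\lambda$ such that $\mu_i|_{\mathbb R\setminus\{\lambda\}}\preceq\nu$. For large $M$, the measure
$$\rho:=\frac{\mu(\{\lambda\})}{\mu_i(\{\lambda\})}\,\mu_i-M\nu$$
satisfies $\rho\le\mu$. It lies in the span of $W$, so
$$(T\mu)(\{\lambda\})\ge(T\rho)(\{\lambda\})=\rho(\{\lambda\})=\mu(\{\lambda\}).$$
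Thus $T\mu\ge\mu|_\Lambda$ for all $\mu\in V$.

*Step 2: solutions with compact support off $\Lambda$.* Let $C\subset X\setminus\Lambda$ be compact, and let $\mu\in V$ be concentrated on $\Lambda\cup C$. By Step 1, the measure $T\mu-\mu|_\Lambda$ is positive. It has the same moments as $\mu|_C$. A compactly supported measure is determined by its moments, so $T\mu=\mu$.

*Step 3: arbitrary solutions.* Let $\mu\in V$ and let $C\subset X\setminus\Lambda$ be compact. Consider
$$\sigma:=\int_CE(y)\,R_y\tau\;d\mu(y)=\mu|_C+f\tau,\qquad f(x):=\int_C\frac{E(y)}{x-y}\,d\mu(y).$$
The function $f$ is bounded on $\Lambda$, and $\sigma$ is annihilating by (2.2) and Fubini's theorem.

Let $M>\sup_\Lambda|f|$. Then $(\sigma+M|\tau|)/(2M)$ is a solution of the kind treated in Step 2, so $T$ fixes it. As $T$ also fixes $|\tau|$, it fixes $\sigma-M|\tau|$. This last measure is at most $\mu$. Hence $T\mu\ge\sigma-M|\tau|$, which says on $C$ that $(T\mu)|_C\ge\mu|_C$.

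Such sets $C$ exhaust $X\setminus\Lambda$. Together with Step 1, we obtain $T\mu\ge\mu$. Both are probability measures, so $T\mu=\mu$. ∎

**Corollary 4.4 (Symmetries).** *The solution set of an indeterminate Stieltjes problem has no affine automorphism other than the identity. The solution set of an indeterminate Hamburger problem has one further automorphism, the reflection about the mean, if all odd central moments vanish. Otherwise it has none.*

*Proof.* The map $h$ of Theorem 4.1 (2) preserves $X$, the mean and the nonzero variance. ∎

**Example 4.5 (Lognormal moments).** The Stieltjes problems with moments $s_n=e^{cn^2}$, $c>0$, are indeterminate. An affine map of $[0,\infty)$ onto itself multiplies $s_n$ by $a^n$ for some $a>0$. So the solution sets for different values of $c$ are homeomorphic, but no two of them have isomorphic face lattices.

## 5. Conclusion

Every Borel automorphism of the line induces an affine automorphism of the simplex of probability measures. Once an indeterminate sequence of moments is imposed, at most one nontrivial symmetry remains, and the face lattice is a complete invariant of the problem up to an affine change of variable. The link between the two is the kernel of the constraint map on smallest faces, whose vanishing is the injectivity criterion of [9].

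Three questions are left open.

- Theorem 4.1 (1) extracts the change of variable $h$ from a lattice isomorphism. We have not proved that the isomorphism agrees with $h_*$ on every face.
- Corollary 3.4 does not decide which polytopes with exactly one pair of parallel facets occur.
- The linear dependence in Step 2 of Section 4.2 involves only three extreme points. This suggests asking whether the graph of extreme points and edges alone determines the moments.
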